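# Mixing detection in anomalous diffusion: asymptotic theory over all lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Didier obtained the limit law of the Magdziarz–Weron mixing statistic at one fixed lag, for Gaussian data with diffusion exponent $\alpha\neq 3/2$. We treat every $\alpha\in(0,2)$ and all lags up to a fixed fraction of the sample size, which solves their open problem on the double limit. For $\alpha<3/2$, the whole curve of statistics is jointly Gaussian up to a polynomially small error. At $\alpha=3/2$, the real part is asymptotically Gaussian with a lag-dependent logarithmic correction. For $\alpha>3/2$, it obeys a non-Gaussian functional limit theorem. The imaginary part is always asymptotically Gaussian, but its rate depends on the lag and changes at $\alpha=5/3$. We also prove that the statistic is consistent uniformly in the lag for every mixing Gaussian sequence, however slowly its correlations decay.

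## 1 Introduction

Consider a centered stationary Gaussian sequence $Y=\{Y_k\}_{k\in\mathbb Z}$ with autocovariance $\gamma$ and $\gamma(0)=1$. It is mixing exactly when $\gamma(n)\to0$, or equivalently when
$$E(n):=\mathbb E e^{i(Y_n-Y_0)}-|\mathbb Ee^{iY_0}|^2=e^{\gamma(n)-1}-e^{-1}\longrightarrow0 .$$
We regard $Y$ as the increments of a particle path. The diffusion is anomalous if the mean squared displacement $\mathrm{MSD}(n)=\operatorname{Var}(Y_1+\dots+Y_n)$ grows like $n^\alpha$ with $\alpha\ne1$. To detect mixing from one path, Magdziarz and Weron [14] proposed checking whether
$$\widehat E_N(n)=\frac1{N-n+1}\sum_{k=0}^{N-n}e^{i(Y_{k+n}-Y_k)}-\Big|\frac1{N+1}\sum_{k=0}^Ne^{iY_k}\Big|^2$$
is close to zero for large $n$.

Zhang and Didier [20, Theorem 3.1] studied $\widehat E_N(n)$ for fixed $n$ as $N\to\infty$. They found a Gaussian limit at rate $\sqrt N$ for the imaginary part. For the real part, the limit is Gaussian if $\alpha<3/2$ and non-Gaussian if $\alpha>3/2$. Mixing, however, concerns $n\to\infty$, and a user of the method looks at the entire curve $n\mapsto\widehat E_N(n)$. The double limit $n,N\to\infty$ is open problem (ii) in [20, Section 4]. The case $\alpha=3/2$ is also left open there.

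We determine the behavior of this curve on $1\le n\le\tau N$, for any fixed $\tau<1$ (Theorem 3.1). Table 1 summarizes the answer for fractional Gaussian noise. We also show that mixing alone makes the curve uniformly consistent, and we identify the Gaussian sequences that pass the Magdziarz–Weron criterion (Theorem 3.2).

| range | size of $\Re\widehat E_N(n)-E(n)$ | limit law | size of $\Im\widehat E_N(n)$ (Gaussian limit) |
|---|---|---|---|
| $0<\alpha\le1$ | $N^{-1/2}$ | Gaussian | $N^{-1/2}$ |
| $1<\alpha<3/2$ | $N^{-1/2}$ | Gaussian | $N^{-1/2}+n^{\alpha/2}/N$ |
| $\alpha=3/2$ | $(\log N/N)^{1/2}$ | Gaussian | $N^{-1/2}+n^{\alpha/2}/N$ |
| $3/2<\alpha<5/3$ | $N^{\alpha-2}$ | non-Gaussian | $N^{-1/2}+n^{\alpha/2}/N$ |
| $\alpha=5/3$ | $N^{\alpha-2}$ | non-Gaussian | $(\log(2n)/N)^{1/2}+n^{\alpha/2}/N$ |
| $5/3<\alpha<2$ | $N^{\alpha-2}$ | non-Gaussian | $(n^{3\alpha-5}/N)^{1/2}+n^{\alpha/2}/N$ |

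*Table 1: Fluctuations for fractional Gaussian noise, uniformly in $1\le n\le\tau N$.*

The statistic is, up to boundary terms, a sample autocovariance of the nonlinear sequence $e^{iY_k}$. Sample autocovariances of long-memory linear processes are treated at fixed lags in [11, 12], and along growing lag sequences by Wu, Huang and Zheng [17]. The latter work is the closest precedent for the quadratic term in our real part. Simultaneous approximations over many lags are given in [18, 21] under short-range dependence. Zhai, Kolar and Wu [19] treat the maximal deviation of a sample covariance matrix under long memory. The Breuer–Major theorem [5] and its extensions [1, 2] give central limit theorems in fixed dimension. Uniform consistency in the lag goes back to Hannan [10], who assumes a purely nondeterministic process. Many mixing Gaussian sequences, such as those with singular spectrum, violate that assumption.

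Section 2 introduces the assumptions and limit objects. Section 3 states and discusses the results, and Section 4 lists open problems. Appendix A collects the results we quote, and Appendix B contains the proofs.

## 2 Background

We need conditions on the memory of $Y$, its Wiener chaos, and a two-parameter version of the Rosenblatt process.

Throughout, $\tau\in(0,1)$ is fixed, $\Lambda_N=\{1,\dots,\lfloor\tau N\rfloor\}$ and $M_n=N-n+1$. Positive constants $c,C$ may depend on $\gamma$ and $\tau$, but not on $N$ or $n$. The notation $1\ll n\ll N$ means that $n\to\infty$ and $n/N\to0$.

### 2.1 Memory conditions

We use two conditions.

- **(A)** $0<\alpha<2$ and $\gamma(k)=O(k^{\alpha-2})$.
- **(B)** $1<\alpha<2$, $\gamma(k)=L(k)k^{\alpha-2}$ with $L$ slowly varying, and $\gamma$ is positive and nonincreasing on some half-line $[k_0,\infty)$, $k_0\in\mathbb N$.

**Example 2.1.** For $\alpha\neq1$, fractional Gaussian noise (fGn) and the sampled fractional Ornstein–Uhlenbeck process satisfy $\gamma(k)=c_\alpha k^{\alpha-2}+O(k^{\alpha-4})$, with $c_\alpha>0$ if $\alpha>1$ (see [20, Section 2.1]). Both models satisfy (A). They satisfy (B) if $\alpha>1$, and have $\gamma\in\ell^1$ if $\alpha\le1$.

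The increments $Z_{n,k}=Y_{k+n}-Y_k$ have autocovariance $\rho_n(j)=2\gamma(j)-\gamma(j+n)-\gamma(j-n)$. Put
$$S_r(m)=\sum_{|j|\le m}|\gamma(j)|^r,\qquad T_r(n)=\sum_{|j|<M_n}|\rho_n(j)|^r,\qquad \kappa_n=e^{\gamma(n)-1}.$$

### 2.2 Wiener chaos

Write $Y_k=W(h_k)$, where $W$ is an isonormal Gaussian process over a Hilbert space $\mathfrak H$. Let $z_{n,k}=h_{k+n}-h_k$, and let $I_q$ be the multiple Wiener–Itô integral of order $q$. Then
$$e^{iW(h)}=e^{-\|h\|^2/2}\sum_{q\ge0}\frac{i^q}{q!}I_q(h^{\otimes q}).\tag{1}$$
In particular, with $v=e^{-(\|g\|^2+\|h\|^2)/2}$,
$$\operatorname{Cov}(\cos W(g),\cos W(h))=v(\cosh\langle g,h\rangle-1),\qquad \operatorname{Cov}(\sin W(g),\sin W(h))=v\sinh\langle g,h\rangle.\tag{2}$$
A symmetric tensor $f\in\mathfrak H^{\otimes q}$, $q\ge2$, defines operators $\mathfrak H^{\otimes r}\to\mathfrak H^{\otimes(q-r)}$ for $0<r<q$. We write $\|f\|_*$ for the largest of their operator norms.

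### 2.3 A lagged Rosenblatt field

Let $3/2<\alpha<2$. Let $X$ be the fractional Brownian motion normalized by
$$\mathbb EX(s)X(s')=\int_0^s\!\int_0^{s'}|u-v|^{\alpha-2}\,du\,dv,$$
and put $\dot X_\varepsilon(u)=(X(u+\varepsilon)-X(u))/\varepsilon$. For a product of two Gaussian variables, $:\!\xi\xi'\!:$ means $\xi\xi'-\mathbb E\xi\xi'$. For $s,t\ge0$, define
$$R^\varepsilon(s,t)=\int_0^s:\!\dot X_\varepsilon(u)\dot X_\varepsilon(u+t)\!:du,\qquad R(s,t)=\lim_{\varepsilon\to0}R^\varepsilon(s,t)\quad\text{in }L^2 .$$
Lemma B.4 shows that $R$ exists and has a continuous version. The process $R(\cdot,0)$ is a Rosenblatt process. Our limit curves are
$$\mathcal U(t)=R(1,0)-X(1)^2+\frac{2R(1-t,t)-R(1-t,0)-R(1,0)+R(t,0)}{2(1-t)},$$
$$\mathcal V(t)=\frac{X(1)-X(1-t)-X(t)}{1-t},\qquad 0\le t\le\tau .$$

## 3 Main results

### 3.1 The asymptotic distribution over all lags

Let $B=M_0^{-1}\sum_{k=0}^Ne^{iY_k}$, and set
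$$U_n=\Re\widehat E_N(n)-E(n),\qquad G_n=\Im\widehat E_N(n).$$
Expanding $|B|^2$ around $\mathbb EB=e^{-1/2}$ gives $U_n=F_n-Q$, where
$$F_n=\frac1{M_n}\sum_{k=0}^{N-n}(\cos Z_{n,k}-\kappa_n)-2e^{-1/2}(\Re B-e^{-1/2}),\qquad Q=|B-e^{-1/2}|^2 .$$
Write $\sigma_{\Re}^2(n)=\operatorname{Var}F_n$ and $\sigma_{\Im}^2(n)=\operatorname{Var}G_n$.

Let $(F_n^*)$ and $(G_n^*)$ be independent centered Gaussian vectors with the covariance matrices of $(F_n)$ and $(G_n)$. These matrices are explicit functions of $\gamma$, by (2). For random vectors of the same dimension, let
$$d(V,V^*)=\sup_{\mathcal R}|\mathbb P(V\in \mathcal R)-\mathbb P(V^*\in \mathcal R)|,$$
where $\mathcal R$ runs over all products of intervals. Rescaling coordinates does not change this distance.

**Theorem 3.1.** *The following statements hold as $N\to\infty$.*

*(i.1) Assume (A) with $\alpha<3/2$. For every $c<\min\{1,3-2\alpha\}/4$,*
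$$d\big((U_n,G_n)_{n\in\Lambda_N},(F^*_n,G^*_n)_{n\in\Lambda_N}\big)=O(N^{-c}).$$

*(i.2) Assume either (B) with $\alpha=3/2$, or $\gamma\in\ell^2$. For any sets $\Lambda\subset\Lambda_N$ of bounded cardinality, which may depend on $N$,*
$$d\big((U_n,G_n)_{n\in\Lambda},(F^*_n,G^*_n)_{n\in\Lambda}\big)\to0 .$$

*(i.3) Assume (B) with $\alpha>3/2$. In the Skorokhod space $D([0,\tau],\mathbb R^2)$,*
$$\Big(\frac{U_{\lfloor tN\rfloor}}{\gamma(N)},\frac{G_{\lfloor tN\rfloor}}{\gamma(N)^{1/2}}\Big)_{t}\ \Longrightarrow\ e^{-1}\big(\mathcal U(t),\mathcal V(t)\big)_t .$$
*If $1\le n=o(N)$, then $G_n/\sigma_\Im(n)$ converges, jointly with this process, to a standard normal variable independent of $(\mathcal U,\mathcal V)$.*

*(ii) Assume either (A) with $\alpha<5/3$, or (B) with any $\alpha\in(1,2)$. For some $c>0$,*
$$d\big((G_n)_{n\in\Lambda_N},(G_n^*)_{n\in\Lambda_N}\big)=O(N^{-c}).$$

The Gaussian parts of the theorem rest on two propositions. The first is a finite-sample bound for any polynomially decaying covariance.

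**Proposition 3.1.** *Suppose $\gamma\in\ell^{q_0}$ for some $q_0\in\mathbb N$. For $\Lambda,\Lambda'\subset\Lambda_N$, put*
$$\delta=\max\Big\{\max_{n\in\Lambda}\frac{S_1(N)}{N\sigma_\Re(n)},\ \max_{n\in\Lambda'}\frac{(T_1(n)T_2(n))^{1/2}}{N\sigma_\Im(n)}\Big\},$$
*where an empty maximum is zero. For every $\varepsilon>0$,*
$$d\Big(\big((U_n)_{\Lambda},(G_n)_{\Lambda'}\big),\big((F_n^*)_{\Lambda},(G_n^*)_{\Lambda'}\big)\Big)\le C_\varepsilon(|\Lambda|+|\Lambda'|)^\varepsilon\,\delta^{1/2}.$$

The second gives the convergence rates and the exact constants in the double limit.

**Proposition 3.2.** *(a) Under the assumptions of Theorem 3.1(i.2), $\sigma^2_\Re(n)\asymp S_2(N)/N$ uniformly in $n\in\Lambda_N$. Moreover,*
$$N\sigma_\Re^2(n)\sim e^{-2}\begin{cases}\sum_{j\in\mathbb Z}\big(\cosh2\gamma(j)-2\cosh\gamma(j)+1\big),&\gamma\in\ell^2,\ 1\ll n\ll N,\\ 2S_2(N)-S_2(n),&\gamma\notin\ell^2,\ 1\le n=o(N).\end{cases}$$

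*(b) Assume (B) or $\gamma\in\ell^1$. Uniformly in $n\in\Lambda_N$,*
$$\sigma_\Im^2(n)\asymp\frac{S_3(n)}N+\frac{nS_1(n)}{N^2}.$$
*If $1\ll n\ll N$, then*
$$\sigma_\Im^2(n)\sim e^{-2}\Big(\frac{v_n}N+\frac{2\,\mathrm{MSD}(n)}{N^2}\Big),\qquad v_n=\begin{cases}\sum_{j\in\mathbb Z}\big(\sinh2\gamma(j)-2\sinh\gamma(j)\big),&\gamma\in\ell^3,\\ S_3(n),&\gamma\notin\ell^3,\ \alpha=5/3,\\ \frac16n\gamma(n)^3\int_{\mathbb R}\varrho^3,&\alpha>5/3.\end{cases}$$
*Here $\varrho(x)=2|x|^{\alpha-2}-|x+1|^{\alpha-2}-|x-1|^{\alpha-2}$. The two series and the integral are positive.*

**Example 3.1.** For fGn with $\alpha=3/2$, we have $S_2(N)\sim\frac9{32}\log N$. Hence, for any lag sequence $1\le n=o(N)$,
$$\Big(\frac N{\log(N^2/n)}\Big)^{1/2}\big(\Re\widehat E_N(n)-E(n)\big)\ \Longrightarrow\ \mathcal N\Big(0,\frac9{32e^2}\Big).$$

**Remark 3.1.** The fixed-lag theory of [20] follows under weaker assumptions.

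- For its part (i.1), $\gamma\in\ell^2$ suffices. No condition on $\rho_n$ or on cross-covariances is needed.
- For asymptotic normality of $G_n$ under (A), the condition $\rho_n(k)=O(k^{\alpha-3})$ can be replaced by $\rho_n\in\ell^3$. Hölder's inequality then gives $T_1(n)T_2(n)=o(N)$, so Proposition 3.1 and Lemma B.2 apply.
- For its part (i.2), the monotonicity in (B) can be dropped (see the end of the proof of Theorem 3.1).

In the last case the limit is $e^{-1}(R(1,0)-X(1)^2)$. The arXiv version of [20] states $-\frac12e^{-1/2}R(1,0)+e^{-1}X(1)^2$ instead. The last steps of its proofs omit the factor $2\mathbb E\cos Y_0$ and the minus sign in front of $|B|^2$. As a check on the sign, note that $\mathbb EU_n=-\mathbb EQ<0$.

**Remark 3.2.** Each $\mathcal U(t)$ is non-Gaussian. Its centered part lies in the second chaos of $X$. The kernel is a symmetric signed measure $\mu$ on $[0,1]^2$ whose absolutely continuous part has density $-1$. The variance is a positive multiple of $\iint|\widehat\mu(x,y)|^2|xy|^{1-\alpha}dx\,dy>0$, and a nonzero element of the second chaos is never Gaussian.

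Without any rate of decay, the following still holds.

**Theorem 3.2.** *(a) If $Y$ is mixing, then $\max_{n\in\Lambda_N}|\widehat E_N(n)-E(n)|\to0$ in probability.*

*(b) Let $\gamma$ be arbitrary, and let $m_N\in\Lambda_N$ tend to infinity. Then*
$$\max_{m_N\le n\le\tau N}|\widehat E_N(n)|\to0\quad\text{in probability}$$
*if and only if $Y$ is, in law, a mixing Gaussian sequence plus an independent Gaussian variable that does not depend on time. Either summand may be zero.*

Gaussian concentration and a union bound give (a) when $S_1(N)\log N=o(N)$. That condition fails, for example, if $\gamma(k)\sim1/\log\log k$. Our proof first shows that only boundedly many lags can have a large error. It then rules these out by resampling a small part of the noise. This step is inspired by Chatterjee's link between superconcentration and multiple valleys [6].

### 3.2 Discussion: consequences for data analysis

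Suppose a null model specifies $\gamma$. Under Theorem 3.1(i.1), let $z_\eta$ be the $(1-\eta)$-quantile of $\max_{n\in\Lambda_N}|F_n^*|/\sigma_\Re(n)$, which can be simulated. The band $E(n)\pm z_\eta\sigma_\Re(n)$ then contains the entire curve $\Re\widehat E_N(n)$, $n\in\Lambda_N$, with probability $1-\eta+O(N^{-c})$. By part (ii), the analogous band for the imaginary part remains valid under strong superdiffusion. For the real part in that regime, critical values come from $\sup_t|\mathcal U(t)|$.

Error bars of order $N^{-1/2}$ for the imaginary part should not be carried over to large lags. For superdiffusive fGn, their coverage tends to zero when $n/N^{1/\alpha}\to\infty$. If $\alpha\ge5/3$, it tends to zero whenever $n\to\infty$.

Theorem 3.2 shows that the criterion misses exactly one kind of non-mixing behavior among Gaussian models: a random constant drift of the particle. This is unavoidable, because adding a constant to $Y$ does not change $\widehat E_N(n)$.

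## 4 Conclusion and open problems

We have obtained limit laws and rates for $\widehat E_N(n)$ for all diffusion exponents and all lags up to $\tau N$. We have also proved uniform consistency under mixing alone. The following questions remain.

1. At $\alpha=3/2$, our approximation of the real part covers boundedly many lags at a time. What is the law of its maximum over all lags?
2. How should the bands of Section 3.2 be adjusted when $\gamma$ is estimated from the same path?
3. For which non-Gaussian infinitely divisible sequences does Theorem 3.2(a) hold?

## Appendix A. Results from the literature

**Theorem A.1** ([15, Chapter 2]). *Different chaoses are orthogonal, and $\mathbb EI_q(f)^2\le q!\|f\|^2$, with equality for symmetric $f$. In addition:*

*(a) For $p\ge2$, $\|I_q(f)\|_p\le(p-1)^{q/2}\|I_q(f)\|_2$. A real or complex variable $V$ with chaos components $V_q$ satisfies Nelson's inequality $\|V\|_4^2\le\sum_q3^q\|V_q\|_2^2$.*

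*(b) Let $V_a=\sum_{q\ge1}I_q(g_{a,q})/q!$, $1\le a\le P$, with symmetric kernels satisfying $\sum_q q\|g_{a,q}\|^2/q!<\infty$. Then $\mathbb E[V_b\varphi(V)]=\sum_a\mathbb E[\Gamma_{ab}\partial_a\varphi(V)]$ for all $\varphi\in C^1_b$, where*
$$\Gamma_{ab}=\sum_{q,q'\ge1}\frac q{q!\,q'!}\sum_{r=1}^{q\wedge q'}(r-1)!\binom{q-1}{r-1}\binom{q'-1}{r-1}I_{q+q'-2r}(g_{a,q}\otimes_rg_{b,q'}).\tag{3}$$
*Here $\otimes_r$ denotes contraction of $r$ indices.*

**Theorem A.2** ([8, Theorem 5.1] and Nazarov's inequality [7], applied to $(V,-V)$). *Let $V$ be as in Theorem A.1(b), with unit variances and covariance matrix $\Sigma$. Let $V^*\sim\mathcal N(0,\Sigma)$. For an absolute constant $C$,*
$$d(V,V^*)\le C\log(2P)\big(\mathbb E\max_{a,b}|\Gamma_{ab}-\Sigma_{ab}|\big)^{1/2}.$$
*Moving each face of a rectangle by at most $x$ changes its probability under $V^*$ by at most $Cx\sqrt{\log(2P)}$.*

**Theorem A.3** (Karamata's theorem [4, Section 1.5], and [16, Lemma 5.1]). *Assume (B).*

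*(a) $S_r$ is regularly varying with index $(1-r(2-\alpha))_+$. If $r(2-\alpha)<1$, then $S_r(m)\asymp m\gamma(m)^r$ for large $m$. If $r(2-\alpha)=1$, then $m\gamma(m)^r=o(S_r(m))$.*

*(b) $\mathrm{MSD}(m)\sim 2m^2\gamma(m)/(\alpha(\alpha-1))$. The process*
$$X_N(s)=\frac1{N\gamma(N)^{1/2}}\sum_{0\le k<sN}Y_k,\qquad s\in N^{-1}\mathbb Z_+,$$
*interpolated linearly, converges in law to $X$ in the locally uniform topology.*

## Appendix B. Proofs

Put
$$a_{n,q}=\frac1{M_n}\sum_{k=0}^{N-n}z_{n,k}^{\otimes q},\qquad b_q=\frac1{M_0}\sum_{k=0}^Nh_k^{\otimes q},\qquad f_{n,q}=\kappa_na_{n,q}-2e^{-1}b_q\mathbf 1_{\{q\text{ even}\}} .$$
By (1),
$$F_n+iG_n=\sum_{q\ge1}\frac{i^q}{q!}I_q(f_{n,q}),\qquad \mathbb EQ=\frac{e^{-1}}{M_0^2}\sum_{k,l=0}^N(e^{\gamma(k-l)}-1)\le\frac{CS_1(N)}N.\tag{4}$$
Thus $F_n$ contains only even chaoses and $G_m$ only odd ones, so they are uncorrelated.

We also need a decomposition of the second chaos. Let
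$$p_n=\frac1{2M_n}\sum_{k=0}^{N-n}(h_k\otimes h_{k+n}+h_{k+n}\otimes h_k),\qquad w_n=\frac1{M_n}\sum_{k=0}^{N-n}(h_k^{\otimes2}+h_{k+n}^{\otimes2})-2b_2 .$$
Then
$$a_{n,2}=w_n+2b_2-2p_n,\qquad f_{n,2}=e^{-1}(w_n-2p_n)+(\kappa_n-e^{-1})a_{n,2}.\tag{5}$$

**Lemma B.1.** *For $n\in\Lambda_N$ and $q\ge r\ge1$,*
$$T_r(n)\le4^rS_r(N),\qquad\|a_{n,q}\|^2\le T_q(n)/M_n,\qquad\|b_q\|^2+\|f_{n,q}\|^2\le C^qS_r(N)/N.\tag{6}$$
*Moreover,*
$$\|f_{n,q}\|_*\le\frac{C^q}N\begin{cases}S_1(N),&q\ge2,\\(T_1(n)T_2(n))^{1/2},&q\ge3\text{ odd}.\end{cases}\tag{7}$$
*Under (B), for all $n\ge1$ and all integers $K$ with $(K-1)n\ge k_0$,*
$$\sum_{|j|\ge Kn}|\rho_n(j)|^r\le4n\,\gamma((K-1)n)^r,\qquad\sum_{j\in\mathbb Z}|\rho_n(j)|^r\le C_rS_r(n).\tag{8}$$

*Proof.* The first bound in (6) is Minkowski's inequality. The Gram matrix of $(z_{n,k}^{\otimes r})_{0\le k<M_n}$ has absolute row sums at most $T_r(n)$, so its operator norm is at most $T_r(n)$. This gives the second bound in (6), and also
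$$\sum_k\langle z_{n,k}^{\otimes r},x\rangle^2\le T_r(n)\|x\|^2 .$$
By the Cauchy–Schwarz inequality, unit tensors $x,y$ of orders $r$ and $q-r$ therefore satisfy
$$|\langle a_{n,q},x\otimes y\rangle|\le(T_r(n)T_{q-r}(n))^{1/2}/M_n .$$
The same estimates hold for $b_q$, with $S_r(N)$ and $M_0$ in place of $T_r(n)$ and $M_n$. Since $|\gamma|\le1$ and $|\rho_n|\le4$, (6) and (7) follow. For odd $q\ge3$ we use that $r\ge2$ or $q-r\ge2$.

Under (B), monotonicity gives, for $j\ge Kn$,
$$|\rho_n(j)|\le\gamma(j-n)-\gamma(j+n)\le\gamma((K-1)n).$$
The sum of the middle terms telescopes to at most $2n\gamma((K-1)n)$. This proves the first part of (8). For the second, take $K=k_0+1$, bound the terms with $|j|<Kn$ by $4^rS_r((K+1)n)$, and use Theorem A.3(a). ∎

**Lemma B.2.** *If $\gamma\in\ell^{q_0}$, then for each sufficiently large $q$ there is $c_q>0$ such that $\|f_{n,q}\|^2\ge c_q/N$ for all $N$ and $n\in\Lambda_N$. In particular, $\sigma_\Re^2(n)\ge c/N$ and $\sigma_\Im^2(n)\ge c/N$.*

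*Proof.* Since $\gamma\to0$, the spectral measure has no atoms. Hence any finitely many $h_k$ are linearly independent.

We claim that the Gram matrices of four distinct $h_k$ have all eigenvalues at least some fixed $c_0>0$. Otherwise, take a sequence of counterexamples along which every gap between indices is constant or tends to infinity. The matrices converge to a block diagonal matrix with nonsingular blocks, which is a contradiction. In particular, $2c_0\le\|z_{n,k}\|^2\le4$.

Fix $n$, and consider the family of all unit vectors $h_k$ and $z_{n,k}/\|z_{n,k}\|$. For distinct members $u,v$, some $h_k$ occurs in exactly one of them, with a coefficient of modulus at least $1/2$. Thus $\|u\pm v\|^2\ge c_0/4$, and so $|\langle u,v\rangle|\le1-c_0/8$. Also, $\sum_v|\langle u,v\rangle|^{q_0}\le C$ uniformly in $u$ and $n$.

For large $q$, it follows that $\sum_{v\ne u}|\langle u,v\rangle|^q\le1/2$. The Gram matrix of the tensors $u^{\otimes q}$ is then at least half the identity. Therefore $\|f_{n,q}\|^2\ge\kappa_n^2(2c_0)^q/(2M_n)$. The last assertion follows from (4), using one even and one odd $q$. ∎

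The next lemma follows Koike's approach [13] of combining Stein kernels with hypercontractivity.

**Lemma B.3.** *In Theorem A.2, suppose that $\|g_{a,q}\|\le K^q$ for $q\ge1$ and $\|g_{a,q}\|_*\le\delta K^q$ for $q\ge2$. Then $d(V,V^*)\le C_{K,\varepsilon}P^\varepsilon\delta^{1/2}$ for every $\varepsilon>0$.*

*Proof.* The terms of (3) with $r=q=q'$ sum to $\Sigma_{ab}$. A contraction is a composition of operators, so for $r<q$,
$$\|g_{a,q}\otimes_rg_{b,q'}\|\le\|g_{a,q}\|_*\|g_{b,q'}\|\le\delta K^{q+q'}.$$
The same bound holds for $r<q'$.

Next, $r!^2(q+q'-2r)!\le2^{q+q'}q!\,q'!$. By Theorem A.1(a), each nonconstant term of (3) therefore has $L^p$ norm at most $\delta C_{K,p}^{q+q'}/\sqrt{q!\,q'!}$. These bounds are summable over $r,q,q'$. Hence
$$\mathbb E\max_{a,b}|\Gamma_{ab}-\Sigma_{ab}|\le P^{2/p}\max_{a,b}\|\Gamma_{ab}-\Sigma_{ab}\|_p\le C_{K,p}P^{2/p}\delta .$$
Take $p>1/\varepsilon$ and apply Theorem A.2. ∎

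**Lemma B.4.** *Assume (B) with $\alpha>3/2$. For $s,t\in N^{-1}\mathbb Z_+$, let*
$$R_N(s,t)=\frac1{N\gamma(N)}\sum_{0\le k<sN}:\!Y_kY_{k+tN}\!:,$$
*and interpolate bilinearly. The field $R$ exists, it has a continuous version, and $(X_N,R_N)\Rightarrow(X,R)$ in the locally uniform topology.*

*Proof.* The function $g(x)=\mathbb E\dot X_\varepsilon(u+x)\dot X_{\varepsilon'}(u)$ is a local average of $|x|^{\alpha-2}$. It converges to $|x|^{\alpha-2}$ in $L^2_{\rm loc}$ as $\varepsilon,\varepsilon'\to0$. Hence
$$\mathbb ER^\varepsilon(s,t)R^{\varepsilon'}(s,t)=\iint_{[0,s]^2}\big(g(u-v)^2+g(u-v+t)g(u-v-t)\big)\,du\,dv$$
converges, and $R^\varepsilon(s,t)$ is Cauchy in $L^2$.

Let $J$ be an integer interval with $|J|=O(N)$, and let $a,b,m$ be integers with $1\le m=O(N)$. Recall that $S_2(N)\asymp N\gamma(N)^2$. By Theorem A.1,
$$\mathbb E\Big(\sum_{k\in J}:\!Y_{k+a}Y_{k+b}\!:\Big)^2\le2\sum_{k,l\in J}\gamma(k-l)^2\le CN^2\gamma(N)^2\frac{|J|}N.\tag{9}$$
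Similarly, the Cauchy–Schwarz inequality, (8) and Potter's bounds [4, Theorem 1.5.6] give
$$\begin{aligned}\mathbb E\Big(\sum_{k\in J}:\!Y_{k+a}(Y_{k+b+m}-Y_{k+b})\!:\Big)^2&\le2\sum_{k,l\in J}|\gamma(k-l)\rho_m(k-l)|\\&\le CN(S_2(N)S_2(m))^{1/2}\le CN^2\gamma(N)^2\Big(\frac mN\Big)^c.\end{aligned}\tag{10}$$
Thus $R_N$ is Hölder continuous in $L^2$ on compact sets, uniformly in $N$. By Theorem A.1(a), the same holds in every $L^p$. Kolmogorov's criterion gives tightness.

To identify the limit, define $R_N^\varepsilon$ like $R_N$, with each $Y_k$ replaced by
$$\frac1m\sum_{j=0}^{m-1}Y_{k+j}=\gamma(N)^{1/2}\,\frac{X_N((k+m)/N)-X_N(k/N)}{m/N},\qquad m=\lfloor\varepsilon N\rfloor .$$
Applying (10) to each of the two factors gives $\|R_N^\varepsilon(s,t)-R_N(s,t)\|_2\le C\varepsilon^{c}$.

For fixed $\varepsilon$, the variable $R_N^\varepsilon(s,t)$ is a centered Riemann sum of products of increments of $X_N$. Theorem A.3(b) and the continuous mapping theorem give $(X_N,R_N^\varepsilon)\Rightarrow(X,R^\varepsilon)$ in finite-dimensional distributions. The centering constants converge because the covariances of $X_N$ do. Letting $\varepsilon\to0$ completes the proof, by [3, Theorem 3.2]. ∎

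**Proof of Proposition 3.1.** Apply Lemma B.3 to the variables $F_n/\sigma_\Re(n)$, $n\in\Lambda$, and $G_n/\sigma_\Im(n)$, $n\in\Lambda'$. Their kernels satisfy its hypotheses:

- For $q<q_0$, the squared norms are at most $q!$, because the variances are one.
- For $q\ge q_0$, they are at most $C^q$, by (6) with $r=q_0$ and Lemma B.2.
- The norms $\|\cdot\|_*$ are at most $C^q\delta$, by (7).

This proves the claim with $F_n$ in place of $U_n$. By (4) and Markov's inequality,
$$\mathbb P\big(\max_{n\in\Lambda}Q/\sigma_\Re(n)>\delta^{1/2}\big)\le C\delta^{1/2}.$$
The last assertion of Theorem A.2 now lets us replace $F_n$ by $U_n=F_n-Q$. ∎

**Proof of Proposition 3.2.** By passing to subsequences, it suffices to check each uniform bound when $n$ is bounded, when $1\ll n\ll N$, and when $n\asymp N$.

*(a), with $\gamma\in\ell^2$.* The order of $\sigma^2_\Re(n)$ follows from (6) and Lemma B.2. Put $\phi=\cosh-1$. By (2),
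$$\sigma_\Re^2(n)=\frac{\kappa_n^2}{M_n^2}\sum_{k,l<M_n}\phi(\rho_n(k-l))-\frac{4\kappa_n}{eM_nM_0}\sum_{k<M_n,\,l<M_0}\phi\big(\gamma(k+n-l)-\gamma(k-l)\big)+\frac4{e^2M_0^2}\sum_{k,l<M_0}\phi(\gamma(k-l)),$$
where all indices start at zero. Replace $\gamma$ inside the sums by a finitely supported truncation $\gamma'$. This changes $N\sigma^2_\Re(n)$ by at most $C\|\gamma-\gamma'\|_{\ell^2}$.

When $1\ll n\ll N$, the translates of $\gamma'$ by $0$ and $\pm n$ eventually have disjoint supports. The truncated expression, multiplied by $N$, then tends to
$$e^{-2}\sum_j\big(\phi(2\gamma'(j))+(2-8+4)\phi(\gamma'(j))\big).$$
Letting $\gamma'\to\gamma$ gives the formula.

*(a), with $\alpha=3/2$ and $S_2(N)\to\infty$.* The upper bound follows from (6). By (6), the chaoses of order $q\ge4$ contribute $O(1/N)$. By (6) and (8), the last term of (5) has squared norm at most $C\gamma(n)^2S_2(n)/N=O(1/N)$. Hence
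$$\sigma_\Re^2(n)=\tfrac12e^{-2}\|w_n-2p_n\|^2+o(S_2(N)/N).\tag{11}$$

We claim that, uniformly in $1\le m\le2N$,
$$\sum_{|j|\le N}|\gamma(j)\gamma(j+m)|=S_2(N)-S_2(m)+o(S_2(N)).\tag{12}$$
Fix a large $K$. One of $|j|$ and $|j+m|$ is at least $m/2$, so the terms with $|j|\le Km$ sum to at most $C_K(1+m\gamma(m)^2)$. The same bound holds for $|S_2(Km\wedge N)-S_2(m)|$. By Theorem A.3(a), this bound is $o(S_2(N))$ uniformly in $m$. For $|j|>Km$, the ratio $\gamma(j+m)/\gamma(j)$ tends to one as $K\to\infty$, uniformly in $j$ and $m$. This proves (12). Removing the absolute values changes the sum by $O(1)$.

Now
$$\|p_n\|^2=\frac1{2M_n}\sum_{|j|<M_n}\Big(1-\frac{|j|}{M_n}\Big)\big(\gamma(j)^2+\gamma(j-n)\gamma(j+n)\big)=\frac{2S_2(N)-S_2(n)+o(S_2(N))}{2M_n}.$$
Here we used (12) with $m=2n$ and the slow variation of $S_2$. The triangular weight can be dropped because the terms with $|j|>\varepsilon N$ contribute $o(S_2(N))$ for each $\varepsilon>0$.

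Write $w_n=\sum_k\omega_kh_k^{\otimes2}$. Then $|\omega_k|\le C/N$ and $\sum_k\omega_k^2\le Cn/N^2$. If $n=o(N)$, then $\|w_n\|^2\le CnS_2(N)/N^2$ is negligible, and (11) gives the stated formula. If $n\asymp N$, then (12) gives $\langle w_n,p_n\rangle=o(S_2(N)/N)$, and (11) gives the lower bound.

*(b).* By (2), $\sigma_\Im^2(n)=\lambda_n+\nu_n$, where
$$\lambda_n=\frac{\kappa_n^2}{M_n^2}\operatorname{Var}\sum_{k=0}^{N-n}Z_{n,k},\qquad\nu_n=\frac{\kappa_n^2}{M_n}\sum_{|j|<M_n}\Big(1-\frac{|j|}{M_n}\Big)\big(\sinh\rho_n(j)-\rho_n(j)\big).$$
These are the contributions of the first chaos and of the higher chaoses. Lemma B.2, together with (8) or the summability of $\gamma$, gives $c/N\le\nu_n\le CS_3(n)/N$.

The sum $\sum_kZ_{n,k}$ is the difference of the sums of $Y$ over two disjoint blocks of length $m=\min\{n,M_n\}\asymp n$. Thus $\lambda_n\le CnS_1(n)/N^2$.

Under (B), monotonicity shows that the covariance of the two block sums is at most its value for adjacent blocks, plus $O(1)$. Therefore
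$$\operatorname{Var}\sum_kZ_{n,k}\ge4\,\mathrm{MSD}(m)-\mathrm{MSD}(2m)-O(1)\sim(4-2^\alpha)\,\mathrm{MSD}(m).$$
So $\lambda_n\ge cnS_1(n)/N^2$ for large $n$. The asserted order is now proved if $\gamma\in\ell^1$, if $n$ is bounded, or if $n\asymp N$. In the remaining case $1\ll n\ll N$, it follows from the asymptotic formula, which we prove next.

Under (B), the covariance of the block sums is $O(n^2\gamma(N))=o(\mathrm{MSD}(n))$. Hence $\lambda_n\sim2e^{-2}\mathrm{MSD}(n)/N^2$. If $\gamma\in\ell^1$, both of these quantities are $o(1/N)$. It remains to show that $N\nu_n\sim e^{-2}v_n$.

For $\gamma\in\ell^3$, this follows from the truncation argument in (a), carried out in $\ell^3$ with the function $\sinh x-x$.

Suppose $\gamma\notin\ell^3$. By (8), $\sum_j|\rho_n(j)|^5\le CS_5(n)=o(S_3(n))$, so we may replace $\sinh x-x$ by $x^3/6$. The tail bound in (8) and $n=o(N)$ let us drop the weights and sum over $\mathbb Z$. There are two cases.

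If $\alpha=5/3$, then $\rho_n(j)=2\gamma(j)+O(\gamma(n))$ for $|j|<n/2$, and $\rho_n(j)=-\gamma(j\mp n)+O(\gamma(n))$ for $|j\mp n|<n/2$. These errors, and the values of $\rho_n$ at all other $j$, have cubed $\ell^3$ norm $O(n\gamma(n)^3)=o(S_3(n))$. Thus $\sum_j\rho_n(j)^3\sim(8-2)S_3(n)$.

If $\alpha>5/3$, Potter's bounds and Theorem A.3(a) show that $\rho_n(\lfloor nx\rfloor)/\gamma(n)\to\varrho(x)$ in $L^3_{\rm loc}$. By (8), the convergence holds in $L^3(\mathbb R)$. This gives the formula, provided $\int\varrho^3>0$. The Fourier transform of $\varrho\in L^1\cap L^3$ is $\widehat\varrho(x)=c|x|^{1-\alpha}(1-\cos x)\ge0$. Mollifying by a Gaussian kernel and using monotone convergence, we get
$$\int\varrho^3=(2\pi)^{-2}\iint\widehat\varrho(x)\widehat\varrho(y)\widehat\varrho(x+y)\,dx\,dy>0.\qquad∎$$

**Proof of Theorem 3.1.** We start with (ii), and apply Proposition 3.1 with $\Lambda=\emptyset$ and $\Lambda'=\Lambda_N$. It suffices to show that $\delta=O(N^{-c})$.

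Under (A) with $\alpha<5/3$, (6) and Lemma B.2 give $\delta^2\le CS_1(N)S_2(N)/N=O(N^{-c})$. This also covers (B) with $\alpha<5/3$, after slightly increasing the exponent. Under (B) with $\alpha\ge5/3$, (8) and Proposition 3.2(b) give
$$\delta^2\le C\max_{n\in\Lambda_N}\frac{S_1(n)S_2(n)}{N+nS_1(n)} .$$
For $n\le\sqrt N$, the ratio is at most $N^{(3\alpha-6)/2+o(1)}$. For $n>\sqrt N$, it is at most $S_2(n)/n\le N^{\alpha-2+o(1)}$. This proves (ii).

*Parts (i.1) and (i.2).* For any sets of lags, (6) and Lemma B.2 give $\delta\le CS_1(N)/\sqrt N$. Under (A), this is at most $N^{-\min\{1,3-2\alpha\}/2+o(1)}$, which proves (i.1). If $\gamma\in\ell^2$, then $S_1(N)=o(\sqrt N)$, which proves (i.2) in that case.

Under (B) with $\alpha=3/2$, the second term in $\delta$ was bounded in the proof of (ii). By Proposition 3.2(a) and Theorem A.3(a), the first term is at most $C(N\gamma(N)^2/S_2(N))^{1/2}\to0$.

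*Part (i.3).* Here we also allow $n=0$, for which $a_{0,q}=0$. Theorem A.1(a) and (6) give, for every $p\ge2$ and $r\ge1$,
$$\mathbb E\max_{n\le\tau N}\sum_{q\ge r}\frac{|I_q(f_{n,q})|}{q!}\le C_pN^{1/p}\Big(\frac{S_r(N)}N\Big)^{1/2}.$$
Since $\alpha>3/2$, we have $S_4(N)/N=O(N^{-c}\gamma(N)^2)$ and $S_3(N)/N=O(N^{-c}\gamma(N))$. Taking $p$ large, we obtain, uniformly in $n$,
$$F_n=-\tfrac12I_2(f_{n,2})+o_{\mathbb P}(\gamma(N)),\qquad G_n=\kappa_nI_1(a_{n,1})+o_{\mathbb P}(\gamma(N)^{1/2}).\tag{13}$$
Likewise, $\Re B-e^{-1/2}=O_{\mathbb P}(\gamma(N))$ and $\Im B=e^{-1/2}I_1(b_1)+o_{\mathbb P}(\gamma(N)^{1/2})$. Hence
$$Q/\gamma(N)=e^{-1}X_N(1)^2+o_{\mathbb P}(1).\tag{14}$$

Set $n=\lfloor tN\rfloor$. By Lemma B.4, the following limits hold jointly, as processes on $[0,\tau]$:
$$\frac{I_1(a_{n,1})}{\gamma(N)^{1/2}}\Rightarrow\mathcal V(t),\qquad\frac{I_2(p_n)}{\gamma(N)}\Rightarrow\frac{R(1-t,t)}{1-t},\qquad\frac{I_2(w_n)}{\gamma(N)}\Rightarrow\frac{R(1-t,0)+R(1,0)-R(t,0)}{1-t}-2R(1,0).$$
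In particular, $I_1(a_{n,1})/\gamma(N)^{1/2}$ and $I_2(a_{n,2})/\gamma(N)$ converge to continuous processes that vanish at $t=0$. Their maxima are therefore $o_{\mathbb P}(1)$ over $n\le n_0$, for each fixed $n_0$, and $O_{\mathbb P}(1)$ over all $n$. Since $\kappa_n\to e^{-1}$, their products with $\kappa_n-e^{-1}$ tend to zero uniformly in $n$, in probability. The functional limit now follows from (5), (13) and (14).

Next let $1\le n=o(N)$, and fix $s>0$. Only the first chaos of $G_n$ is correlated with $X_N(s)$, and it involves just $2n$ of the $Y_k$. By Proposition 3.2(b),
$$\frac{|\operatorname{Cov}(G_n,X_N(s))|}{\sigma_\Im(n)}\le\frac{Cn\gamma(N)^{1/2}}{N\sigma_\Im(n)}\le C\Big(\frac{n\gamma(N)}{S_1(n)}\Big)^{1/2}\to0 .$$
Apply Lemma B.3 to $G_n/\sigma_\Im(n)$ together with finitely many standardized values of $X_N$, using the bound on $\delta$ from (ii). It follows that $(G_n/\sigma_\Im(n),X_N)$ converges to a pair consisting of a standard normal variable and an independent copy of $X$. The approximation by $R_N^\varepsilon$ in Lemma B.4 extends this joint convergence to $R_N$. Since $R$ is a function of $X$, the independence claim follows.

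Finally, we justify the statement about monotonicity in Remark 3.1. Relations (13) and (14) do not use it. For fixed $n$, regular variation gives $\rho_n(j)=o(\gamma(j))$, so $\|a_{n,2}\|=o(\gamma(N))$ by (6). Thus
$$U_n/\gamma(N)=e^{-1}\big(R_N(1,0)-X_N(1)^2\big)+o_{\mathbb P}(1).$$
The pair $(X_N(1),R_N(1,0))$ converges by the classical non-central limit theorem [9, 16], in the joint form stated in [20, Theorem A.4]. ∎

**Proof of Theorem 3.2.** Assume first that $\gamma\to0$. For $0<u\le1$, let
$$H_n(u)=\frac{e^{u^2(1-\gamma(n))}}{M_n}\sum_{k=0}^{N-n}e^{iuZ_{n,k}}-1,\qquad\Phi_N(u)=\max_{n\in\Lambda_N}|H_n(u)|.$$
We show that $\Phi_N(u)\to0$ in probability for every $u$. Since $B\to e^{-1/2}$ by the ergodic theorem, the case $u=1$ gives (a). Fix $\eta>0$.

*Step 1: the cardinality of $\mathcal S=\{n\in\Lambda_N:|H_n(u)|>\eta\}$ is bounded in probability.*

Let $\mu=e^{-u^2/2}$, $\xi_k=e^{iuY_k}-\mu$ and $\widehat c(n)=M_0^{-1}\sum_{k=0}^{N-n}\xi_{k+n}\overline{\xi_k}$. Then
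$$\frac1{M_n}\sum_ke^{iuZ_{n,k}}=\mu^2+\frac{M_0}{M_n}\widehat c(n)+\frac\mu{M_n}\sum_k(\xi_{k+n}+\overline{\xi_k}).$$
By the ergodic theorem, the last term tends to zero almost surely, uniformly in $n\in\Lambda_N$. Hence $|H_n(u)|\le C|\widehat c(n)|+C|\gamma(n)|+o(1)$. It therefore suffices to bound the number of lags with $|\widehat c(n)|>\eta'$, for any given $\eta'>0$.

Let $\Pi(x)=M_0^{-1}|\sum_{k=0}^N\xi_ke^{-ikx}|^2$. With integrals taken against normalized Lebesgue measure on $[-\pi,\pi]$, we have $\widehat c(n)=\int e^{inx}\Pi(x)$. By (1) and Nelson's inequality,
$$(\mathbb E\Pi(x)^2)^{1/2}\le g_N(x):=\frac{\mu^2}{M_0}\sum_{k,l=0}^N\big(e^{3u^2\gamma(k-l)}-1\big)e^{-i(k-l)x}.$$
The function $g_N$ is a nonzero, nonnegative trigonometric polynomial. Its $j$th Fourier coefficient has modulus at most $C|\gamma(j)|$. In particular, $J=\int\Pi^2/g_N$ satisfies $\mathbb EJ\le\int g_N\le C$.

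Suppose $|\widehat c(n_j)|>\eta'$ for distinct lags $n_1,\dots,n_m$. For suitable $\epsilon_j$ of modulus one, the Cauchy–Schwarz inequality gives
$$(m\eta')^2\le\Big(\int\Big|\sum_j\epsilon_je^{in_jx}\Big|\,\Pi\Big)^2\le J\int\Big|\sum_j\epsilon_je^{in_jx}\Big|^2g_N\le CJ\sum_{j,l}|\gamma(n_j-n_l)|\le CJm^2\omega(m),$$
where
$$\omega(m)=\inf_{K\in\mathbb N}\Big\{\frac{2K+1}m+\sup_{|j|>K}|\gamma(j)|\Big\}\to0 .$$
By Markov's inequality, $m$ such lags exist with probability at most $C\omega(m)/\eta'^2$, for every $N$. This completes Step 1.

*Step 2: resampling.* Let $Y'$ be an independent copy of $Y$, and let $\widetilde Y=\theta Y+\sqrt{1-\theta^2}\,Y'$ with $0<\theta<1$. Then $\widetilde Y$ has the law of $Y$. Define $\widetilde H_n$ and $\widetilde\Phi_N$ from $\widetilde Y$. By the ergodic theorem,
$$\max_n|\widetilde H_n(u)-H_n(u)|\le\frac CN\sum_{k=0}^N|\widetilde Y_k-Y_k|\longrightarrow C\,\mathbb E|\widetilde Y_0-Y_0|\le C\sqrt{2-2\theta}.$$
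Choose $\theta$, independently of $u$, so that the right side is less than $\eta$. With probability tending to one, $|\widetilde H_n(u)|\le2\eta$ for all $n\notin\mathcal S$.

Integrating out $Y'$ gives
$$\mathbb E[\widetilde H_n(u)\mid Y]=H_n(\theta u),\qquad\mathbb E\big[|\widetilde H_n(u)-H_n(\theta u)|^2\mid Y\big]\le\frac{CT_1(n)}{M_n}\le\frac{CS_1(N)}N\to0 .$$
The set $\mathcal S$ depends only on $Y$. A conditional union bound therefore gives, for all $m$ and $\varepsilon>0$,
$$\mathbb P\Big(\max_{n\in\mathcal S}|\widetilde H_n(u)-H_n(\theta u)|>\varepsilon\Big)\le\mathbb P(|\mathcal S|>m)+\frac{CmS_1(N)}{N\varepsilon^2}.$$
By Step 1, this maximum is $o_{\mathbb P}(1)$. Combining the lags inside and outside $\mathcal S$, we obtain
$$\widetilde\Phi_N(u)\le\max\{2\eta,\Phi_N(\theta u)\}+o_{\mathbb P}(1).\tag{15}$$

*Step 3: iteration.* Call $u$ *good* if $\Phi_N(u)\le2\eta+o_{\mathbb P}(1)$. Since $\widetilde\Phi_N(u)$ has the law of $\Phi_N(u)$, (15) shows that $u$ is good whenever $\theta u$ is good. All sufficiently small $u$ are good, because
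$$\Phi_N(u)\le Cu^2+\frac{Cu}N\sum_{k=0}^N|Y_k|.$$
Each $u\in(0,1]$ is therefore good after finitely many steps. As $\eta$ was arbitrary, $\Phi_N(u)\to0$ in probability.

*Part (b).* Suppose $Y$ has the stated form. The constant summand does not affect $\widehat E_N$. The other summand is $uY^\circ$, where $0\le u\le1$ and $Y^\circ$ is mixing with unit variance. If $u=0$, the statistic vanishes. Otherwise, apply the convergence of $\Phi_N(u)$ and the ergodic theorem to $Y^\circ$, and use $m_N\to\infty$.

Conversely, suppose the maximum tends to zero in probability, and take $n=\lfloor\tau N\rfloor$. Since $|\widehat E_N|\le2$,
$$\mathbb E\widehat E_N(n)=e^{\gamma(n)-1}-\mathbb E|B|^2\to0 .$$
By the mean ergodic theorem, $\mathbb E|B|^2$ converges. Every large integer has the form $\lfloor\tau N\rfloor$, so $\gamma(n)$ has a limit $\gamma_\infty$. This limit is the mass of the spectral measure at zero. Hence $\gamma-\gamma_\infty$ is a covariance function tending to zero, which gives the required decomposition. ∎
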